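# Nearly sharp bounds on the worst-case length of confidence intervals that respect linear inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap percentile intervals can under-cover when parameters satisfy inequality constraints. We determine, up to a logarithmic factor, the cost of repairing them without contradicting the constraints. Consider a normal mean with known covariance, restricted to a full-dimensional cone defined by $m$ linear inequalities. Each linear functional receives an interval with marginal coverage at a fixed level above one half. We require only that no two lower limits contradict the constraints. This includes percentile and equal-tailed credible intervals from every distribution supported on the cone. Measured in unconstrained standard errors, the smallest worst-case expected length equals the largest bias of the constrained maximum likelihood estimator, up to an additive constant and a factor $O\{(\log 2m)^{3/2}\}$. A widened version of the ordinary percentile interval attains the upper bound. Up to a further logarithmic factor in a condition number, the length is the square root of the mean of the chi-bar-squared statistic. Local asymptotic versions hold in natural exponential families. For $k$ ordered means with any sample fractions, the length has exact order $k^{1/2}$ for large $k$, the order of Scheffé's simultaneous intervals.

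## 1. Introduction

Nonnegative signal rates (Feldman and Cousins, 1998) and ordered response probabilities (Li, Taylor and Nan, 2010) are familiar examples of constrained parameters. The percentile bootstrap is attractive in such problems because every replicate obeys the constraints, so the reported intervals never assert something known to be impossible.

The bootstrap is, however, inconsistent on the boundary (Andrews, 2000). Wang, Marriott and Li (2017) worked out the consequences for coverage. The percentile interval is asymptotically conservative for one bounded mean and for the difference of two ordered means, but it can under-cover either of the two means. One may hope to correct this with another estimator, another resampling scheme, or a well-chosen prior. We study all such corrections at once.

To see the difficulty, take many nonnegative means and form two sums of them with coefficients $\pm1$. If no mean has coefficient $+1$ in both sums, the sums cannot both be positive. Nevertheless, both unconstrained estimates can lie many standard errors above zero. A method that respects the constraints must give up one of the two findings, and the data need not indicate which. We show that this obstruction occurs for general systems of linear inequalities, and we find its size.

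Earlier work mostly concerns particular estimators or one functional at a time. Lee (1988), Hwang and Peddada (1994) and Fernández, Rueda and Salvador (1999) showed that the constrained maximum likelihood estimator can be worse than the unconstrained one for certain functionals. Lee, Bhattacharya and Subba Rao (2026) describe its limiting distribution, and Freyberger and Kappenberg (2026) study the choice of metric for projection estimators. Park, Kalbfleisch and Taylor (2014) and Cox (2024) prove the validity of shortened intervals under a single inequality.

There are also impossibility results. Unbiased estimators that respect a constraint often do not exist; see, for example, Somekh-Baruch, Leshem and Saligrama (2016). Bickel and Ritov (2003) showed that a rate-optimal nonparametric estimator cannot be plugged efficiently into very large classes of functionals. The closest result we know is due to Abowd et al. (2021). For nonnegative counts released under differential privacy, they prove a trade-off between the errors of the counts and the error of their total. To our knowledge, no lower bound of the present kind was available for general linear inequalities, or for intervals that need not come from a common estimator.

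We address three questions.

(i) Can a method that respects the constraints have valid intervals about as short as those that ignore them?

(ii) If not, which feature of the constraints determines the loss?

(iii) How much can be gained by replacing the ordinary bootstrap?

Our answers concern the worst case over parameters and linear functionals. The answer to (i) is no in general. Up to a logarithmic factor, the loss is the bias of the constrained maximum likelihood estimator. Consequently, no replacement improves on the widened ordinary bootstrap by more than that factor.

Section 2 treats the normal model in arbitrary dimension. Section 3 treats several samples from a natural exponential family. Sections 4 and 5 contain the respective proofs.

## 2. Normal model with linear inequality constraints

### 2.1. Problem setup

We observe $Y=\theta+Z$, where $Z\sim N(0,I_k)$ and $\theta$ belongs to

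$$
K=\{x\in\mathbb R^k: c_j^\top x\ge0,\ j=1,\dots,m\}.
$$

Here $m\ge1$, the $c_j$ are unit vectors, and $K$ has nonempty interior. A known nonsingular covariance matrix reduces to this case by a linear transformation. We write $|\cdot|$ for the Euclidean norm. For a unit vector $a$, the unconstrained estimator $a^\top Y$ of $a^\top\theta$ has standard error one.

A *procedure* assigns an interval $[L_a,U_a]$ to each unit vector $a$. The endpoints are jointly measurable in $a$, the data and an independent auxiliary random variable. The procedure has *level* $1-\alpha$ if

$$
\operatorname{pr}_\theta(L_a\le a^\top\theta\le U_a)\ge1-\alpha\qquad(\theta\in K,\ |a|=1).
$$

Simultaneous coverage is not required.

We call a procedure *compatible* with $K$ if, for every outcome and all unit vectors $a,a'$,

$$
s<L_a,\quad s'<L_{a'}\quad\Longrightarrow\quad a^\top x>s\ \text{ and }\ a'^\top x>s'\ \text{ for some }x\in K. \tag{2.1}
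$$

Thus any two conclusions drawn from the lower limits can be true together. This is a logical requirement in the spirit of the coherence of Gabriel (1969).

Let $\theta^*$ have any data-dependent distribution $Q$ on $K$, and suppose that

$$
L_a\le\inf\{s:Q(a^\top\theta^*\le s)\ge1/2\}\quad\text{for all }a.
$$

Then the sets $\{x:a^\top x>s\}$ and $\{x:a'^\top x>s'\}$ in (2.1) each have $Q$-probability above one half, so they intersect in $K$. The following procedures are therefore compatible:

- percentile intervals of any $K$-valued estimator under any resampling scheme, even after data-dependent recalibration, provided the lower percentile is at most the median;
- equal-tailed credible intervals from any prior on $K$;
- intervals that contain $a^\top\tilde\theta$ for one $K$-valued estimator $\tilde\theta$, such as profile likelihood intervals;
- enlargements of any of these.

Respecting the constraints for one functional at a time costs nothing. Indeed, the projection of the interval $a^\top Y\pm\Phi^{-1}(1-\alpha/2)$ onto $\{a^\top x:x\in K\}$ has level $1-\alpha$ and length at most $2\Phi^{-1}(1-\alpha/2)$. Our object is the cost for two functionals at a time,

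$$
\ell_\alpha(K)=\inf\ \sup_{\theta\in K,\ |a|=1}E_\theta(U_a-L_a),
$$

where the infimum is over compatible procedures of level $1-\alpha$.

Let $\Pi$ be the Euclidean projection onto $K$, so that $\Pi(Y)$ is the constrained maximum likelihood estimator. Define

$$
\beta=\sup_{\theta\in K}|E_\theta\Pi(Y)-\theta|,\qquad
\delta=E|Z-\Pi(Z)|^2,\qquad
R=\min\{|x|:c_j^\top x\ge1\text{ for all }j\}.
$$

The number $\beta$ is the largest bias of this estimator over standardized functionals. The number $\delta$ is the mean, at $\theta=0$, of the chi-bar-squared statistic for testing $\theta\in K$ (Silvapulle and Sen, 2005). It is also the statistical dimension of the polar cone (Amelunxen et al., 2014). Finally, $R\ge1$ is the reciprocal of the condition measure of Goffin (1980). Put

$$
B=\max\bigl[\beta,\ \{\delta/\log(2R)\}^{1/2}\bigr].
$$

### 2.2. General results

Our lower bounds say that a compatible procedure must often fail to detect a large effect. We say that $K$ has *property* $H(\rho,\varepsilon)$ if there is a finite set $\mathcal T\subset K$ such that, for every compatible procedure, some $\tau\in\mathcal T$ and some unit vector $a$ satisfy

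$$
a^\top\tau>\rho,\qquad \operatorname{pr}_\tau(L_a>0)\le\tfrac12+\varepsilon. \tag{2.2}
$$

No coverage requirement enters this definition.

**Theorem 2.1.** *For each $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every cone $K$ as in Section 2.1 has property $H(\rho,\varepsilon)$ whenever*

$$
1\le\rho\le\frac{B}{C_\varepsilon(\log2m)^{3/2}}.
$$

The ordinary parametric bootstrap draws $\theta^*=\Pi\{\Pi(Y)+Z^*\}$, where $Z^*$ is an independent copy of $Z$. Let $q^*_{a,p}$ be the conditional $p$-quantile of $a^\top\theta^*$. Define the *widened percentile interval*

$$
[\,q^*_{a,\alpha/2}-h_\alpha,\ q^*_{a,1-\alpha/2}+h_\alpha\,],\qquad h_\alpha=2\beta+2\{\log(4/\alpha)\}^{1/2}. \tag{2.3}
$$

**Theorem 2.2.** *For each $\alpha\in(0,1/2)$ there is a constant $C'_\alpha$, depending only on $\alpha$, such that for every cone $K$ as in Section 2.1,*

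$$
\frac{B}{C'_\alpha(\log2m)^{3/2}}-1\ \le\ \ell_\alpha(K)\ \le\ 4\beta+7\{\log(4/\alpha)\}^{1/2}.
$$

*The procedure (2.3) is compatible, has level $1-\alpha$, and is never longer than the upper bound. Moreover, $\beta\le\delta^{1/2}$.*

Since $B\ge\beta$, the two bounds on $1+\ell_\alpha(K)$ differ by a factor of order at most $(\log2m)^{3/2}$. This factor does not involve the dimension or the conditioning of the constraints. If $m$ and $R$ are polynomial in $k$, then $1+\ell_\alpha(K)$ equals $1+\delta^{1/2}$ up to a factor $O\{(\log 2k)^2\}$. The number $\delta$ is easily simulated, and (2.3) remains valid with $\delta^{1/2}$ in place of $\beta$.

For several standard constraints, the logarithms can be removed.

**Theorem 2.3.** *Suppose that $c_1,\dots,c_m$ are linearly independent and that $c_1,\dots,c_q$ are orthogonal. If $\varepsilon\in(0,1/2)$ and $q\ge400/\varepsilon$, then $K$ has property $H(q^{1/2}/17,\varepsilon)$. The vector $a$ in (2.2) can be taken of the form $q^{-1/2}\sum_{j\le q}\pm c_j$. Consequently,*

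$$
\ell_\alpha(K)\ge(1/2-\alpha-\varepsilon)\,q^{1/2}/17.
$$

These results describe growth with the size of the problem. Their constants give no useful numerical bound for two or three means. They also do not preclude short intervals for a few prespecified functionals. We do not know whether the logarithmic factor in Theorem 2.2 is necessary for the comparison with $\beta$.

### 2.3. Illustrative examples

**Example 2.1 (Nonnegative, monotone and convex sequences).** In each case the constraints are linearly independent. Constraints that involve disjoint coordinates are orthogonal, so Theorem 2.3 applies with $q=k$, $\lfloor k/2\rfloor$ and $\lfloor k/3\rfloor$, respectively. Also $\delta\le k$, because $0\in K$. Hence, for fixed $\alpha<1/2$, the length $\ell_\alpha(K)$ has exact order $k^{1/2}$ as $k\to\infty$.

**Example 2.2 (Any partial order, with equal variances).** Let $K$ consist of the vectors that are nondecreasing in a partial order on $k$ points. Let $w<k$ be the largest number of pairwise incomparable points. Then

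$$
\frac{(k-w)^{1/2}}{C(\log 2k)^{2}}-1\le\ell_\alpha(K)\le C\{(k-w)\log 2k\}^{1/2},
$$

where $C$ depends only on $\alpha<1/2$.

For the lower bound, take a maximal collection of disjoint comparable pairs. The remaining points are pairwise incomparable, so there are at least $(k-w)/2$ pairs. Keeping only their constraints gives $\delta\ge(k-w)/4$. We have $m\le k^2$. Assigning the values $2^{1/2}i$, $i=1,\dots,k$, along a linear extension shows that $R\le(2k^3)^{1/2}$.

For the upper bound, take $w$ pairwise incomparable points. Every other point lies above one of them or below one of them, but not both. Keep $Z$ on the chosen points, assign $\max_i|Z_i|$ to the points above, and assign $-\max_i|Z_i|$ to those below. This vector lies in $K$, so

$$
\delta\le4(k-w)E\max_iZ_i^2=O\{(k-w)\log2k\}.
$$

Theorem 2.2 gives both claims. For one control and many treatments, $k-w=1$ and the cost is at most logarithmic. For a square table ordered in rows and columns, it is $k^{1/2}$ up to logarithms.

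## 3. Multi-sample natural exponential family

### 3.1. Problem setup

Fix $k$, and take independent random samples of sizes $n_1,\dots,n_k$ from a nondegenerate one-parameter natural exponential family. Their means $\theta_1,\dots,\theta_k$ lie in the open interval $\mathcal M$ corresponding to the interior of the natural parameter space. Write $V$ for the variance function and $n=\sum n_i$, and assume that $n_i/n\to\omega_i>0$.

The parameter space $\Theta\subset\mathcal M^k$ is defined by finitely many nontrivial inequalities $d_j^\top\theta\ge e_j$, and has nonempty interior. Fix $\theta_0\in\Theta$ at which $m\ge1$ of them are active. Put

$$
\Sigma=\operatorname{diag}\{V(\theta_{0i})/\omega_i\},\qquad
K=\{\tau:d_j^\top\Sigma^{1/2}\tau\ge0\text{ for all active }j\}.
$$

This is a cone as in Section 2.1. For $\tau\in K$, the local parameter

$$
\theta_n(\tau)=\theta_0+n^{-1/2}\Sigma^{1/2}\tau
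$$

belongs to $\Theta$ for large $n$. We write $\operatorname{pr}_{n,\tau}$ for the corresponding probability.

Up to a positive multiple, every nonzero linear functional has the form $\gamma_a(\theta)=a^\top\Sigma^{-1/2}\theta$ with $|a|=1$. Its unconstrained estimator has asymptotic standard error $n^{-1/2}$. Compatibility of intervals $[L_{n,a},U_{n,a}]$ is defined by (2.1), with $\Theta$ and $\gamma_a(x)$ in place of $K$ and $a^\top x$. The intervals have *local asymptotic level* $1-\alpha$ if

$$
\liminf_{n\to\infty}\ \inf_{|a|=1}\operatorname{pr}_{n,\tau}\bigl[L_{n,a}\le\gamma_a\{\theta_n(\tau)\}\le U_{n,a}\bigr]\ge1-\alpha\qquad(\tau\in K).
$$

### 3.2. General results

**Theorem 3.1.** *Consider the setup of Section 3.1, and let $\alpha\in(0,1/2)$.*

*(a) Suppose that $K$ has property $H(\rho,\varepsilon)$ with finite set $\mathcal T$, for instance by Theorem 2.1 or 2.3. For every sequence of compatible procedures, there are $\tau_n\in\mathcal T$ and unit vectors $a_n$ such that $a_n^\top\tau_n>\rho$ and*

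$$
\limsup_{n\to\infty}\operatorname{pr}_{n,\tau_n}\{L_{n,a_n}>\gamma_{a_n}(\theta_0)\}\le\tfrac12+\varepsilon.
$$

*If the procedures have local asymptotic level $1-\alpha$, then*

$$
\liminf_{n\to\infty}\operatorname{pr}_{n,\tau_n}\{n^{1/2}(U_{n,a_n}-L_{n,a_n})>\rho\}\ge\tfrac12-\alpha-\varepsilon.
$$

*(b) Take the equal-tailed $1-\alpha$ parametric bootstrap percentile intervals of the constrained maximum likelihood estimator. Widen each side by $n^{-1/2}h_\alpha$, with $h_\alpha$ computed from $K$. The resulting intervals are compatible and have local asymptotic level $1-\alpha$. For each $\tau\in K$, with $\operatorname{pr}_{n,\tau}$-probability tending to one, all of them have length at most*

$$
n^{-1/2}\bigl[4\beta+7\{\log(4/\alpha)\}^{1/2}\bigr].
$$

In (b), the estimator is set to a fixed point of $\Theta$ if no maximizer exists.

### 3.3. An illustrative example

**Example 3.1 (Ordered binomial or Poisson means).** Let $\theta_1\le\dots\le\theta_k$, and let $\theta_0$ have equal coordinates. The standardized constraints are

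$$
\omega_{i+1}^{-1/2}\tau_{i+1}-\omega_i^{-1/2}\tau_i\ge0\qquad(i=1,\dots,k-1).
$$

They are linearly independent, and those with odd $i$ are orthogonal. Apply Theorems 2.3 and 3.1 with $q=\lfloor k/2\rfloor$ and $\beta\le k^{1/2}$. For every sufficiently large fixed $k$, the best worst-case length of valid compatible intervals is of order $k^{1/2}$ standard errors. The constants depend only on $\alpha$, and not on the family or the sample fractions. Marginal coverage with compatibility therefore costs as much, in order, as simultaneous coverage by Scheffé's method.

The functionals responsible are signed sums of the standardized differences $\theta_{2j}-\theta_{2j-1}$. For two samples, this difference is a parameter whose percentile interval Wang, Marriott and Li (2017) found to be conservative.

## 4. Proofs of the results in Section 2

Write $K^\circ=\{v:v^\top x\le0\text{ for all }x\in K\}$ for the polar cone. We use two standard facts (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6). If $f$ is an $s$-Lipschitz function of a standard normal vector, then

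$$
\operatorname{var}f\le s^2,\qquad \operatorname{pr}(f-Ef\ge t)\le e^{-t^2/(2s^2)}\quad(t>0). \tag{4.1}
$$

### 4.1. Proof of Theorem 2.1

The first lemma reduces the problem to finding two random functionals that the data cannot distinguish and that cannot both be positive.

**Lemma 4.1.** *Let $\rho>0$ and $0<\eta<1/6$. Let $(\vartheta,a,a',Y)$ be random vectors such that $Y$ is $N(\vartheta,I)$ given $(\vartheta,a)$, and $(a',Y)$ has the same law as $(a,Y)$. Suppose that*

$$
\operatorname{pr}(\vartheta\in K,\ a^\top\vartheta>\rho|a|)>1-\eta,\qquad
\operatorname{pr}(a+a'\in K^\circ)\ge1-\eta.
$$

*Then $K$ has property $H(\rho,3\eta)$, and the unit vector in (2.2) can be chosen among the values of $a/|a|$.*

*Proof.* Choose $T<\infty$ and $\zeta\in(0,\eta)$ so that

$$
G=\{\vartheta\in K,\ |\vartheta|\le T,\ a^\top\vartheta>(\rho+\zeta)|a|\}
$$

has probability at least $1-\eta$. Let $\mathcal T\subset K$ be a finite $\zeta$-net of $\{x\in K:|x|\le T\}$.

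Apply a compatible procedure to $Y$, with its auxiliary variable independent of everything else. Let $D(a)$ be the event that $a\ne0$ and $L_{a/|a|}>0$. By (2.1), the events $D(a)$ and $D(a')$ cannot both occur when $a+a'\in K^\circ$. They have equal probabilities, so $\operatorname{pr}\{D(a)\}\le(1+\eta)/2$. Hence

$$
\operatorname{pr}\{D(a)\mid G\}\le\frac{1+\eta}{2(1-\eta)}\le\frac12+2\eta.
$$

Some value of $(\vartheta,a)$ in $G$ therefore has $\operatorname{pr}_\vartheta(L_{a/|a|}>0)\le1/2+2\eta$. Take $\tau\in\mathcal T$ within $\zeta$ of $\vartheta$. Then $a^\top\tau>\rho|a|$, and the total variation distance between $N(\tau,I)$ and $N(\vartheta,I)$ is at most $\zeta<\eta$. ∎

To construct such vectors, consider the closed convex cone

$$
\mathcal K=\{(x,A)\in\mathbb R^k\times\mathbb R^{k\times k}:|A^\top c_j|\le c_j^\top x\text{ for all }j\},
$$

with inner product $x^\top x'+\operatorname{tr}(A^\top A')$. This is the usual description of the ellipsoids contained in $K$ (Boyd and Vandenberghe, 2004, Section 8.4). Pairing an extremal ellipsoid with a dual one through the trace is a classical idea in Banach space theory; see Lewis (1979).

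For $\theta\in K$, let $(x,A)$ be the projection of $(\theta,I)$ onto $\mathcal K$. Put

$$
u=\theta-x,\qquad M=I-A,\qquad N=N(\theta)=\operatorname{tr}(M^\top A).
$$

**Lemma 4.2.** *(a) The matrix $A$ is symmetric with eigenvalues in $[0,1]$. Also $u^\top x=-N$ and $|u|^2\le N$.*

*(b) There are vectors $g_1,\dots,g_{2m}$ of norm at most one such that, with $\Lambda(z)=\max_j|g_j^\top z|$,*

$$
tx+Az\in K,\qquad tu+Mz\in K^\circ\qquad\text{whenever }t\ge\Lambda(z). \tag{4.2}
$$

*Proof.* By the characterization of projection onto a cone, $(u,M)\in\mathcal K^\circ$ and $u^\top x+N=0$.

For every orthogonal matrix $O$ we have $(x,AO)\in\mathcal K$, so $\operatorname{tr}(M^\top AO)\le\operatorname{tr}(M^\top A)$. The trace of $M^\top A$ thus equals the sum of its singular values, which makes $M^\top A$ symmetric and positive semidefinite. It follows that $A=M^\top A+A^\top A$ is symmetric and that $A-A^2\succeq0$.

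Since $(\theta,0)\in\mathcal K$, we have $u^\top\theta\le0$. Therefore $|u|^2=u^\top\theta-u^\top x\le N$. This proves (a).

The cone $\mathcal K$ is the inverse image of a product of second-order cones under the linear map $(x,A)\mapsto(c_j^\top x,A^\top c_j)_{j\le m}$. The range of this map meets the interior of the product, because $K$ has an interior point. Hence $\mathcal K^\circ$ is the image of the polar of the product under the adjoint map (Rockafellar, 1970, Corollary 16.3.2). That is,

$$
u=-\sum_{j=1}^m\mu_jc_j,\qquad M=\sum_{j=1}^m\mu_jc_jg_j^\top,\qquad \mu_j\ge0,\quad|g_j|\le1.
$$

Since $(x,A)\in\mathcal K$, we can also write $A^\top c_j=(c_j^\top x)g_{m+j}$ with $|g_{m+j}|\le1$. Now

$$
c_j^\top(tx+Az)=(c_j^\top x)(t+g_{m+j}^\top z),\qquad
tu+Mz=-\sum_{j=1}^m\mu_j(t-g_j^\top z)c_j,
$$

which proves (b). ∎

If $\xi$ is centred normal with covariance at most $s^2I$, a union bound gives

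$$
\operatorname{pr}\{\Lambda(\xi)>sr\}\le2me^{-r^2/2}\qquad(r>0). \tag{4.3}
$$

Integration yields $E\Lambda(Z)^2\le2\log(2m)+2$.

Let $N_*=\sup_{\theta\in K}N(\theta)$, which is at most $k/4$. The next lemma shows that $N_*$ controls both the bias and the chi-bar-squared mean.

**Lemma 4.3.** *There is a universal constant $C_0$ such that $B\le C_0(\log2m)^{1/2}(1+N_*^{1/2})$.*

*Proof.* We first bound $\beta$. Let $r^2=2\log(4m)$, fix $\theta\in K$, and apply Lemma 4.2 at $\theta/r$. The event $\{\Lambda(Z)\le r\}$ is symmetric in $Z$ and has probability at least $1/2$. On this event,

$$
y_\pm=rx\pm AZ\in K,\qquad v_\pm=ru\pm MZ\in K^\circ,\qquad y_++v_+=\theta+Z.
$$

The numbers $-y_+^\top v_+$ and $-y_-^\top v_-$ are nonnegative, and their sum is

$$
2r^2N-2Z^\top AMZ\le2r^2N.
$$

Let $p=\Pi(\theta+Z)$. The projection inequality $(y_++v_+-p)^\top(y_+-p)\le0$ gives

$$
|p-y_+|^2\le v_+^\top(p-y_+)\le-v_+^\top y_+\le2r^2N.
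$$

Since $y_+=\theta+AZ-ru$, we obtain $|p-\theta-AZ|\le3rN^{1/2}$ on this event.

For any unit vector $a$, symmetry now shows that $a^\top(p-\theta)\le3rN^{1/2}$ with probability at least $1/4$. This variable has variance at most one by (4.1). Chebyshev's inequality bounds its mean by $3rN^{1/2}+2$. Thus

$$
\beta\le3\{2N_*\log(4m)\}^{1/2}+2. \tag{4.4}
$$

We next bound $\delta$. Choose $x_0$ attaining $R$, and let $F(t)$ be the squared distance from $(tx_0,I)$ to $\mathcal K$. Then $F(1)=0$. The gradient of the squared distance to a closed convex set is twice the projection residual. Hence, with $u$ and $N$ evaluated at $tx_0$,

$$
-tF'(t)=-2u^\top(tx_0)=2(N-|u|^2)\le2N_*.
$$

Integration gives $F(1/R)\le2N_*\log R$. Since $|x_0/R|=1$,

$$
F(0)^{1/2}\le1+(2N_*\log R)^{1/2}. \tag{4.5}
$$

Finally, apply Lemma 4.2 at $\theta=0$, where $F(0)=|x|^2+\operatorname{tr}M^2$. The point $\Lambda(Z)x+AZ$ belongs to $K$, so

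$$
\delta\le E|MZ-\Lambda(Z)x|^2\le2\operatorname{tr}M^2+2|x|^2E\Lambda(Z)^2\le4\{1+\log(2m)\}F(0).
$$

Together with (4.4) and (4.5), this proves the lemma. ∎

We now turn a large value of $N$ into the pair required by Lemma 4.1.

**Lemma 4.4.** *Let $0<\eta<1/6$, $r^2=2\log(8m/\eta)$ and $\rho\ge1$. If some $\theta\in K$ satisfies $\{\eta N(\theta)\}^{1/2}\ge900r^2\rho$, then $K$ has property $H(\rho,3\eta)$.*

*Proof.* Take $x,A,u,M,N$ at this point. Note that $\eta N\ge900^2$.

*Choice of a scale.* For $\lambda\in\{1,1/2,1/4,\dots\}$, let $E_\lambda$ be the span of the eigenvectors of $A$ with eigenvalues in $(\lambda/2,\lambda]$. Let $N_\lambda$ be the trace of $AM$ on $E_\lambda$. Since $\sum_\lambda N_\lambda=N$ and $\sum_\lambda\lambda^{1/3}<5$, we may fix $\lambda$ with

$$
N_\lambda\ge\lambda^{1/3}N/5\ge4\lambda.
$$

On $E_\lambda$ we have

$$
0\preceq AM\preceq\lambda I,\qquad M^2\preceq(2/\lambda)AM. \tag{4.6}
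$$

Let $P$ be the orthogonal projection onto $E_\lambda\cap\{Mx,Au\}^\perp$. Put $S=\operatorname{tr}(PAM)$ and $\nu=S/N$. At most two dimensions have been removed from $E_\lambda$, so $S\ge N_\lambda-2\lambda\ge N_\lambda/2$. Hence

$$
\lambda^{1/3}/10\le\nu\le1. \tag{4.7}
$$

*Construction of the pair.* Set

$$
\kappa=\frac{\nu}{2r},\qquad \sigma=\frac{r\lambda}{\kappa}=\frac{2r^2\lambda}{\nu}.
$$

Let $\xi\sim N(0,P)$ be independent of $Z$, and define

$$
\vartheta=(rx+A\xi)/\sigma,\qquad Y=\vartheta+Z,\qquad \hat\xi=E(\xi\mid Y),
$$

$$
a=\kappa u+M\xi,\qquad a'=\kappa u+M(2\hat\xi-\xi).
$$

The residual $\xi-\hat\xi$ is centred normal and independent of $Y$. Changing its sign shows that $(a',Y)$ and $(a,Y)$ have the same law.

With $W=AP/\sigma$, the centred normal vector $\hat\xi$ has covariance

$$
W^\top(I+WW^\top)^{-1}W\preceq(\lambda/\sigma)^2I=(\kappa/r)^2I.
$$

Since $a+a'=2(\kappa u+M\hat\xi)$, relations (4.2) and (4.3) give

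$$
\operatorname{pr}(a+a'\notin K^\circ)\le\eta/4,\qquad \operatorname{pr}(\vartheta\notin K)\le\eta/4. \tag{4.8}
$$

*Size of the effect.* The vector $\xi$ is orthogonal to $Mx$ and $Au$, and $\kappa r\,u^\top x=-S/2$. Therefore

$$
\sigma a^\top\vartheta=\xi^\top AM\xi-S/2.
$$

The quadratic form has mean $S$ and, by (4.6), variance at most $2\lambda S$. Chebyshev's inequality and (4.7) yield

$$
\operatorname{pr}\{a^\top\vartheta\le S/(4\sigma)\}\le32\lambda/S\le320/N\le\eta/4.
$$

Also, by (4.6) and $|u|^2\le N$,

$$
E|a|^2=\operatorname{tr}(PM^2)+\kappa^2|u|^2\le\frac{2S}{\lambda}+\frac{\nu S}{4r^2}\le\frac{3S}{\lambda}.
$$

Thus $|a|^2\le12S/(\lambda\eta)$ except with probability at most $\eta/4$. Outside these two exceptional events,

$$
\frac{a^\top\vartheta}{|a|}>\frac{S}{4\sigma}\Bigl(\frac{\lambda\eta}{12S}\Bigr)^{1/2}
=\frac{\nu^{3/2}\lambda^{-1/2}(\eta N)^{1/2}}{8\cdot12^{1/2}\,r^2}
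\ge\frac{(\eta N)^{1/2}}{900r^2}\ge\rho,
$$

where we used (4.7). With (4.8), this verifies the assumptions of Lemma 4.1. ∎

To finish the proof of Theorem 2.1, take $\eta=\varepsilon/3$ and $r$ as in Lemma 4.4. By Lemma 4.3, the assumption on $\rho$ implies

$$
1+N_*^{1/2}\ge C_\varepsilon\,\rho\log(2m)/C_0.
$$

The ratio $r^2/\log(2m)$ is bounded in terms of $\varepsilon$ alone. We can therefore choose $C_\varepsilon$ so that the right side exceeds $1+900r^2\rho\,\eta^{-1/2}$ for all $m\ge1$ and $\rho\ge1$. Lemma 4.4 then applies. ∎

### 4.2. Proof of Theorem 2.2

Suppose that (2.2) holds for a procedure of level $1-\alpha$. With probability at least $1/2-\alpha-\varepsilon$, we have both $L_a\le0$ and $U_a\ge a^\top\tau>\rho$. Hence $H(\rho,\varepsilon)$ implies

$$
\ell_\alpha(K)\ge(1/2-\alpha-\varepsilon)\rho. \tag{4.9}
$$

Take $\varepsilon=(1/2-\alpha)/2$, $C'_\alpha=C_\varepsilon/\varepsilon$ and $\rho=B/\{C_\varepsilon(\log2m)^{3/2}\}$. If $\rho\ge1$, Theorem 2.1 and (4.9) give the lower bound. If $\rho<1$, the asserted lower bound is negative.

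The procedure (2.3) is compatible by Section 2.1. The draw $\theta^*$ is a $2^{1/2}$-Lipschitz function of $(Z,Z^*)$. Since $\Pi(Y)\in K$, two applications of the definition of $\beta$ give $|E\theta^*-\theta|\le2\beta$. By (4.1),

$$
\operatorname{pr}\{|a^\top(\theta^*-\theta)|\ge h_\alpha\}\le\alpha/2. \tag{4.10}
$$

If (2.3) misses $a^\top\theta$, then the event in (4.10) has conditional probability at least $1/2$ given $Y$. Markov's inequality bounds the probability of a miss by $\alpha$.

Given $Y$, the variable $a^\top\theta^*$ is $1$-Lipschitz in $Z^*$. In each direction, it deviates from its conditional mean by at least $\tfrac32\{\log(4/\alpha)\}^{1/2}$ with probability less than $\alpha/4$. Therefore

$$
q^*_{a,1-\alpha/2}-q^*_{a,\alpha/2}\le3\{\log(4/\alpha)\}^{1/2}. \tag{4.11}
$$

Adding $2h_\alpha$ gives the length bound.

Finally, $\theta+\Pi(Z)\in K$ for $\theta\in K$. Thus $|Y-\Pi(Y)|\le|Z-\Pi(Z)|$, and taking expectations gives $\beta\le\delta^{1/2}$. ∎

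### 4.3. Proof of Theorem 2.3

By linear independence, there is $x$ with $c_j^\top x=0$ for $j\le q$ and $c_j^\top x=2q^{1/2}$ for $j>q$. Let $t_1,\dots,t_q$ be independent, taking the values $0,1,2$ with probabilities $12/17$, $4/17$, $1/17$. Let $s_j=1$ if $t_j=1$, and $s_j=-1$ otherwise. With $Z$ independent of these variables, put

$$
\vartheta=x+\sum_{j\le q}t_jc_j,\qquad a=\sum_{j\le q}s_jc_j,\qquad Y=\vartheta+Z.
$$

Since $t_j\ge0$ and $|\vartheta-x|\le2q^{1/2}$, we have $\vartheta\in K$. Moreover, $|a|=q^{1/2}$, and $a^\top\vartheta=\sum_js_jt_j$ has mean $2q/17$ and variance $132q/289$. Hence

$$
\operatorname{pr}(a^\top\vartheta\le q/17)\le132/q<\varepsilon/3.
$$

Given $Y$, the $t_j$ are independent. With $w_j=\exp(c_j^\top Y)$, their conditional probabilities are proportional to

$$
12,\qquad 4e^{-1/2}w_j,\qquad e^{-2}w_j^2.
$$

Because $e<3$,

$$
12+e^{-2}w_j^2\ge4\cdot3^{1/2}e^{-1}w_j\ge4e^{-1/2}w_j.
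$$

Thus $p_j=\operatorname{pr}(s_j=1\mid Y)\le1/2$.

Define signs $s_j'$ using independent randomizations. If $s_j=1$, set $s_j'=-1$. If $s_j=-1$, set $s_j'=1$ with probability $p_j/(1-p_j)$, and $s_j'=-1$ otherwise. Given $Y$, the vector $a'=\sum_js_j'c_j$ has the same law as $a$. Since $s_j+s_j'\le0$ for every $j$, we have $a+a'\in K^\circ$.

Lemma 4.1 applies with $\eta=\varepsilon/3$ and $\rho=q^{1/2}/17$. The length bound follows from (4.9). ∎

## 5. Proofs of the results in Section 3

### 5.1. Proof of Theorem 3.1(a)

By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the likelihood ratios of $\{\operatorname{pr}_{n,\tau}:\tau\in\mathcal T\}$ converge in distribution to those of $\{N(\tau,I):\tau\in\mathcal T\}$. For a finite parameter set, this implies convergence in Le Cam's distance (Le Cam and Yang, 2000, Chapters 2 and 3). Hence there are Markov kernels that turn $Y\sim N(\tau,I)$ into a data set whose law is within $\zeta_n$ of $\operatorname{pr}_{n,\tau}$ in total variation, for every $\tau\in\mathcal T$, where $\zeta_n\to0$.

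Apply the $n$th procedure to this simulated data set, and put

$$
L_a=n^{1/2}\{L_{n,a}-\gamma_a(\theta_0)\},\qquad U_a=n^{1/2}\{U_{n,a}-\gamma_a(\theta_0)\}.
$$

Since $n^{1/2}\Sigma^{-1/2}(\Theta-\theta_0)\subset K$, this is a randomized procedure compatible with $K$. Property $H(\rho,\varepsilon)$ supplies $\tau_n\in\mathcal T$ and $a_n$ with $a_n^\top\tau_n>\rho$ and

$$
\operatorname{pr}_{n,\tau_n}\{L_{n,a_n}>\gamma_{a_n}(\theta_0)\}\le\tfrac12+\varepsilon+\zeta_n.
$$

This proves the first claim.

Because $\mathcal T$ is finite, the coverage assumption applies along $(\tau_n,a_n)$. An interval that covers the true value and has $L_{n,a_n}\le\gamma_{a_n}(\theta_0)$ has length above $n^{-1/2}\rho$. This proves the second claim. ∎

### 5.2. Proof of Theorem 3.1(b)

Compatibility follows as in Section 2.1. Let $\bar X$ be the vector of sample means and $Y_n=n^{1/2}\Sigma^{-1/2}(\bar X-\theta_0)$. When $\bar X\in\mathcal M^k$, the constrained maximum likelihood estimator minimizes

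$$
\sum_{i=1}^k2n_i\int_{\bar X_i}^{\theta_i}\frac{t-\bar X_i}{V(t)}\,dt
$$

over $\Theta$.

Consider any sequence of data with $Y_n\to y$, and substitute $\theta=\theta_n(\tau)$. The criterion converges to $|\tau-y|^2$, uniformly on bounded sets. Each summand is nonnegative and increases as $\theta_i$ moves away from $\bar X_i$, and $\tau=0$ is feasible. On any bounded set, the feasible region agrees with $K$ for large $n$. It follows that minimizers exist for large $n$, remain bounded, and converge to $\Pi(y)$.

Let $Q_n(\tau)$ be the law of the standardized estimator $\hat\tau_n$ under $\operatorname{pr}_{n,\tau}$, and let $Q(\tau)$ be the law of $\Pi(\tau+Z)$. The central limit theorem for triangular arrays and the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) give

$$
Q_n(t_n)\Rightarrow Q(t)\qquad\text{whenever }t_n\to t\text{ in }K. \tag{5.1}
$$

The standardized bootstrap draw $\tau_n^*$ has conditional law $Q_n(\hat\tau_n)$. A second application of the same mapping theorem shows that, under $\operatorname{pr}_{n,\tau}$,

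$$
\tau_n^*\Rightarrow\Pi\{\Pi(\tau+Z)+Z^*\}.
$$

By (4.10), the portmanteau theorem and compactness of the unit sphere,

$$
\limsup_{n\to\infty}\ \sup_{|a|=1}\operatorname{pr}_{n,\tau}\{|a^\top(\tau_n^*-\tau)|\ge h_\alpha\}\le\alpha/2.
$$

The Markov inequality argument following (4.10) gives the coverage claim.

For the length, let $t_n\to t$ in $K$ and $a_n\to a$ on the unit sphere. The two tail probabilities used for (4.11) are below $\alpha/4$ under $Q(t)$. By (5.1), the corresponding probabilities under $Q_n(t_n)$, in direction $a_n$, are below $\alpha/2$ for large $n$. By compactness, (4.11) therefore holds for the quantiles of $Q_n(t)$ for large $n$, uniformly over unit vectors and bounded sets of $t$. Since $\hat\tau_n$ is bounded in probability, the length claim follows. ∎
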